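\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem*{thmnonumber}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}
\DeclareMathOperator{\supp}{supp}

\title[On the number of curves in sparse Benamou--Brenier solutions]{On the number of curves in sparse solutions of inverse problems with Benamou--Brenier regularization}
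\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bredies, Carioni, Fanzon and Romero proved that a dynamic inverse problem regularized by the Benamou--Brenier energy has a solution made of at most as many curves as there are measurements, and asked whether this bound can be improved. We show that it is asymptotically sharp for low-pass Fourier data in every dimension $d\geq 2$. If $n$ Fourier coefficients are observed at each of $N$ times and the cut-off frequency exceeds a constant depending on the domain, then for an open set of data every solution has at least $(N-C\sqrt N)(n-1-2d)$ support points at each sampled time. Here $C$ depends only on the domain. In contrast, for Fourier data on the unit interval at two times we improve the bound by a factor of two, and this is optimal up to an additive constant.
\end{abstract}

\maketitle

\section{Introduction}

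Optimal transport gives a natural way of coupling the frames of a dynamic inverse problem. Let $\Om\subset\R^d$ be a bounded domain, and suppose that a curve of measures $t\mapsto\rho_t$ on $\olom$ is observed at times $t_1<\dots<t_N$ through linear operators $A_i$ with values in finite-dimensional Hilbert spaces $H_i$. Following \cite{bf}, one reconstructs it from data $y=(y_1,\dots,y_N)$ by minimizing
\begin{equation}\label{eq:G}
G_y(\rho,m):=J_{\alpha,\beta}(\rho,m)+\frac12\sum_{i=1}^N\|A_i\rho_{t_i}-y_i\|_{H_i}^2 .
\end{equation}
The regularizer $J_{\alpha,\beta}$ is a weighted sum of the Benamou--Brenier energy \cite{bb} and the total mass, under the constraint $\partial_t\rho+\operatorname{div}m=0$.

Bredies, Carioni, Fanzon and Romero \cite{bcfr} identified the nonzero extremal points of the unit ball of $J_{\alpha,\beta}$ with point masses travelling along curves. Using the representer theorems of \cite{boyer,bc}, they deduced that \eqref{eq:G} has a minimizer made of
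\begin{equation}\label{eq:bound}
p\leq \sum_{i=1}^N\dim H_i
\end{equation}
curves. This structure underlies the algorithms of \cite{gcg,dt}, which store and update the curves one by one. Upper bounds of the same kind are known for other dynamic models \cite{cl,dt,msw} and for optimal transport with moment constraints \cite{acel}. The last remark of \cite{bcfr} suggests that \eqref{eq:bound} may not be optimal, possibly under further assumptions on the operator and the fidelity term, and leaves the question open. There is a good reason to expect an improvement. The bound counts only the weights of the curves, although each curve also has $Nd$ free position parameters. We are not aware of any earlier lower bound for this problem that grows with $N$.

\smallskip

The purpose of this paper is to determine how far \eqref{eq:bound} can be improved. With kernels designed for the purpose, it is not hard to attain it exactly (Proposition \ref{prop:exact}). The real question concerns the operators used in practice. We therefore consider the standard model of super-resolution, in which every frame is observed through the same $n=(2K+1)^d$ Fourier coefficients, those of frequency $\ell\in\Z^d$ with $|\ell|_\infty\le K$. Conservation of mass then reduces \eqref{eq:bound} to $p\le N(n-1)+1$. Our main result is the following (see Theorem \ref{thm:main}).

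\begin{thmnonumber}
Let $d\geq2$. There are constants $K_0$ and $C$, depending only on $\Om$, with the following property. For all $K\geq K_0$, $N\geq1$, $\alpha,\beta>0$ and all sampling times, there is a nonempty open set of Fourier data for which every minimizer of \eqref{eq:G} satisfies
\[
\#\supp\rho_{t_i}\geq (N-C\sqrt N)\,(n-1-2d)\qquad\text{for all } i=1,\dots,N .
\]
\end{thmnonumber}

Thus the worst-case number of curves is $(1-o(1))Nn$ as $N,K\to\infty$, in any order. For a fixed cut-off $K\ge K_0$ in the plane, the bound $N(n-1)+1$ can be lowered asymptotically by at most four curves per frame. Moreover, the curves cannot be made to share their positions: each single frame contains almost $Nn$ spikes, although only $n$ numbers are measured at that time. The constant $C$ given by the proof is large, so the theorem is an asymptotic statement in $N$. On the unit cube we also prove the lower bound $N(K^d-1)+1$, which holds for all $d,K\ge 1$ and $N\geq2$ (Theorem \ref{thm:cube}).

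The closest earlier work concerns the static moment problem. There, di Dio and Kummer \cite{dk} bound the number of atoms from below by the rank of the point evaluations on the zero set of a nonnegative polynomial, which they take to be a grid. We use the same principle, with the polynomial replaced by the action of a Frenkel--Kontorova chain. The difficulty is to find a chain with many more than $N$ ground states, all of exactly the same energy, whose measurements at different times are linearly independent. In Section \ref{sec:lower} we spend $O(\sqrt N)$ frames on creating $O(\sqrt N)$ ground states per period in each of $d$ orthogonal directions. For this we work near the anti-integrable limit of Aubry and Abramovici \cite{aa}, where the chain reduces to an Ising model and its ground states to domain walls. The other frames carry weak potentials that put the ground states in general position. Since $d\geq2$, the products of the one-dimensional ground states are numerous enough to detect almost all the measurements.

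\smallskip

In Section \ref{sec:upper} we show that the suggestion of \cite{bcfr} is nevertheless correct in the simplest dynamic case. For $\Om=(0,1)$ and $N=2$, the bound \eqref{eq:bound} reads $p\le 4K+2$, whereas the true worst case lies between $2K-1$ and $2K+5$ (Theorem \ref{thm:two}). The proof counts critical points of an entire function by means of Fatou's theorem on attracting fixed points. We borrow this idea from the work of Khavinson and \'Swi\k{a}tek on harmonic polynomials \cite{ks}.

\section{Mathematical setting and preliminaries}

Throughout, $\Om\subset\R^d$ is a bounded open domain, $\alpha,\beta>0$, and $0\le t_1<\dots<t_N\le1$. Let $\rho$ be a measure and $m$ an $\R^d$-valued measure on $X:=(0,1)\times\olom$. We set
\[
J_{\alpha,\beta}(\rho,m):=\frac\beta2\int_X\Big|\frac{dm}{d\rho}\Big|^2d\rho+\alpha\,\rho(X)
\]
if $\rho\geq0$, $m\ll\rho$ and $\int\partial_t\varphi\,d\rho+\int\nabla\varphi\cdot dm=0$ for all $\varphi\in C_c^\infty(X)$, and $J_{\alpha,\beta}:=+\infty$ otherwise. Let $\Gamma$ be the set of absolutely continuous curves $\gamma\colon[0,1]\to\olom$ with $\dot\gamma\in L^2$. For $\gamma\in\Gamma$ define
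\[
u_\gamma:=\big(dt\otimes\delta_{\gamma(t)},\ \dot\gamma(t)\,dt\otimes\delta_{\gamma(t)}\big),\qquad
\mathsf j(\gamma):=J_{\alpha,\beta}(u_\gamma)=\alpha+\frac\beta2\int_0^1|\dot\gamma|^2dt .
\]
A pair $(\rho,m)$ \emph{consists of $p$ curves} if it is a positive combination of $p$ pairs $u_\gamma$. In this case $\#\supp\rho_t\le p$ for all $t$. We need the following facts from \cite[Lemmas 3 and 4, Theorems 7 and 10]{bcfr}.

\begin{lem}[Properties of $J_{\alpha,\beta}$]\label{lem:known}
The functional $J_{\alpha,\beta}$ is convex and positively one-homogeneous. Moreover:
\begin{itemize}
\item[i)] If $J_{\alpha,\beta}(\rho,m)<+\infty$, then $\rho=dt\otimes\rho_t$ with $t\mapsto\rho_t$ narrowly continuous. There is a finite positive measure $\sigma$ on $\Gamma$, which we call a \emph{lifting}, such that $(\rho,m)=\int u_\gamma\,d\sigma$, $\rho_t=\int\delta_{\gamma(t)}\,d\sigma$ for all $t$, and $J_{\alpha,\beta}(\rho,m)=\int \mathsf j\,d\sigma$.
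\item[ii)] A sequence with bounded energy has a subsequence that converges weakly*, together with all its time slices $\rho_t$. The energy is lower semicontinuous along it.
\item[iii)] Let $A$ be a linear operator with values in a finite-dimensional Hilbert space $H$, continuous with respect to weak* convergence of all time slices. Let $F\colon H\to[0,\infty)$ be convex. Then $J_{\alpha,\beta}(\rho,m)+F(A\rho)$ has a minimizer consisting of at most $\dim H$ curves.
\end{itemize}
\end{lem}

\subsection{A criterion for lower bounds}

The operators have the form $A_i\mu=\int\phi_i\,d\mu$ with $\phi_i\in C(\olom;H_i)$. We write $\calH:=H_1\times\dots\times H_N$, $A\rho:=(A_i\rho_{t_i})_i$ and $\Phi(\gamma):=(\phi_i(\gamma(t_i)))_i$.

\begin{definition}[Number of curves]
We denote by $\pmax$ the least integer $p$ such that, for every $y\in\calH$, some minimizer of $G_y$ consists of at most $p$ curves. We say that the problem \emph{requires $R$ curves} if there is a nonempty open set of data $y\in\calH$ for which every minimizer of $G_y$ satisfies $\#\supp\rho_{t_i}\geq R$ for all $i$. This implies $\pmax\geq R$.
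\end{definition}

For $w\in\calH$ define the action and its zero set by
\[
\calA_w(\gamma):=\mathsf j(\gamma)-\langle w,\Phi(\gamma)\rangle,\qquad Z_w:=\{\gamma\in\Gamma:\calA_w(\gamma)=0\}.
\]
The next lemma is the usual optimality condition, compare \cite{gcg,dt}.

\begin{lem}[Optimality]\label{lem:opt}\leavevmode
\begin{itemize}
\item[i)] If $(\rho,m)$ minimizes $G_y$ and $w:=y-A\rho$, then $\calA_w\geq0$ on $\Gamma$, and every lifting of $(\rho,m)$ is concentrated on $Z_w$.
\item[ii)] Let $\calA_w\geq0$ on $\Gamma$, and let $z=\sum_l c_l\Phi(\gamma_l)$ be a finite sum with $c_l\geq0$ and $\gamma_l\in Z_w$. Then every minimizer of $G_{z+w}$ satisfies $A\rho=z$, and its liftings are concentrated on $Z_w$.
\end{itemize}
\end{lem}

\begin{proof}
i) Adding $\eps u_\gamma$ to $(\rho,m)$ increases $G_y$ by at most $\eps\calA_w(\gamma)+O(\eps^2)$, so $\calA_w\geq0$. Differentiating $\lambda\mapsto G_y(\lambda\rho,\lambda m)$ at $\lambda=1$ gives $0=J_{\alpha,\beta}(\rho,m)-\langle w,A\rho\rangle=\int\calA_w\,d\sigma$.

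ii) For every pair of finite energy with lifting $\sigma$,
\begin{equation}\label{eq:identity}
G_{z+w}(\rho,m)=\int\calA_w\,d\sigma+\frac12\|A\rho-z\|^2+\langle w,z\rangle+\frac12\|w\|^2 .
\end{equation}
The first two terms are nonnegative. By subadditivity of $J_{\alpha,\beta}$, the value of $G_{z+w}$ at $\sum_l c_lu_{\gamma_l}$ is at most $\langle w,z\rangle+\frac12\|w\|^2$. Hence both terms vanish at every minimizer.
\end{proof}

The following criterion is a dynamic version of a known principle for moment problems, see \cite[Theorem 2.4]{dk}.

\begin{lem}[Rank criterion]\label{lem:rank}
Suppose that $\calA_w\geq0$, that $Z_w$ is finite, and that distinct curves of $Z_w$ have distinct positions at each time $t_i$. Then the problem requires $R:=\dim\operatorname{span}\Phi(Z_w)$ curves.
\end{lem}

\begin{proof}
The convex cone generated by $\Phi(Z_w)$ has dimension $R$. So it contains a point $z$ outside the finitely many subspaces spanned by fewer than $R$ elements of $\Phi(Z_w)$. Set $y:=z+w$. By Lemma \ref{lem:opt}, a lifting of any minimizer of $G_y$ charges at least $R$ curves of $Z_w$. Hence $\#\supp\rho_{t_i}\geq R$ for all $i$.

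We claim that the same holds for all data near $y$. Otherwise there are an index $i$, data $y^k\to y$ and minimizers $(\rho^k,m^k)$ of $G_{y^k}$ with $\#\supp\rho^k_{t_i}<R$. Their energies are bounded by $G_{y^k}(0,0)$. By Lemma \ref{lem:known} ii), a subsequence converges to a minimizer of $G_y$. A weak* limit of positive measures on $\olom$ with fewer than $R$ support points has fewer than $R$ support points, which is a contradiction.
\end{proof}

As a first application, \eqref{eq:bound} cannot be improved without assumptions on the kernels.

\begin{prop}\label{prop:exact}
For all $n_1,\dots,n_N\geq1$ there are smooth kernels $\phi_i\colon\olom\to\R^{n_i}$ for which the problem requires $p:=\sum_in_i$ curves.
\end{prop}

\begin{proof}
Choose $p$ disjoint closed balls $B_{il}\subset\Om$ with centres $q_{il}$, where $1\le i\le N$ and $1\le l\le n_i$. Let $\{\chi_{il}\}$ be a smooth partition of unity with $\chi_{il}=1$ on $B_{il}$. Let $\chi\le1$ be smooth and equal to $1$ exactly at the centres. For $\eps\in(0,1)$ set $\phi_i:=(\chi+\eps\chi_{il})_l$, and let all the entries of $w$ equal $\lambda:=\alpha/(p+\eps)$. Then
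\[
\calA_w(\gamma)=\frac\beta2\int_0^1|\dot\gamma|^2dt+\lambda\sum_in_i\big(1-\chi(\gamma(t_i))\big)+\lambda\eps\Big(1-\sum_{i,l}\chi_{il}(\gamma(t_i))\Big).
\]
If all the points $\gamma(t_i)$ lie in one ball, the last term vanishes. Otherwise the sum of the first two terms is bounded below by a positive constant independent of $\eps$, and the last term is $O(\eps)$. So for small $\eps$ we have $\calA_w\geq0$, and $Z_w$ consists of the $p$ constant curves $q_{il}$. Their images under $\Phi$ are the columns of $\one\one^T+\eps\,\mathrm{Id}$, where $\one=(1,\dots,1)$. These are linearly independent, and Lemma \ref{lem:rank} applies.
\end{proof}

\subsection{Fourier measurements and ground states}

From now on $K\geq1$, $\Lambda_K:=\{\ell\in\Z^d:|\ell|_\infty\le K\}$, $n:=(2K+1)^d$, and
\begin{equation}\label{eq:fourier}
A_i\mu:=\Big(\int_{\olom}e^{-2\pi\ii\,\ell\cdot x}\,d\mu(x)\Big)_{\ell\in\Lambda_K}\in H_i:=\{v\in\C^{\Lambda_K}:v_{-\ell}=\overline{v_\ell}\}.
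\end{equation}
The real dimension of $H_i$ is $n$. For pairs of finite energy the mass of $\rho_t$ is constant, so $A\rho$ lies in a fixed subspace of $\calH$ of codimension $N-1$. Applying Lemma \ref{lem:known} iii) to the projection of $A$ onto this subspace gives
\begin{equation}\label{eq:upper}
\pmax\le N(n-1)+1 .
\end{equation}

Let $\calT_K$ be the space of real trigonometric polynomials with frequencies in $\Lambda_K$. As $w$ ranges over $\calH$, the potentials $V_i:=-\langle w_i,\phi_i\rangle$ range independently over $\calT_K$. Set $\kappa_i:=\beta/(t_{i+1}-t_i)$ and
\begin{equation}\label{eq:E}
E(x):=\sum_{i=1}^{N-1}\frac{\kappa_i}{2}|x_{i+1}-x_i|^2+\sum_{i=1}^NV_i(x_i),\qquad x\in(\R^d)^N .
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\calA_w(\gamma)\geq\alpha+E(\gamma(t_1),\dots,\gamma(t_N)),
\end{equation}
with equality if and only if $\gamma$ is affine on each $[t_i,t_{i+1}]$ and constant on $[0,t_1]$ and $[t_N,1]$.

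A \emph{ground state} is a global minimizer of $E$ on $(\R^d)^N$. Ground states exist, because $E$ is coercive modulo simultaneous translation of all the $x_i$ by $\Z^d$. They satisfy
\begin{equation}\label{eq:EL}
\kappa_i(x_{i+1}-x_i)=\kappa_{i-1}(x_i-x_{i-1})+\nabla V_i(x_i),\qquad i=1,\dots,N,
\end{equation}
where $\kappa_0=\kappa_N:=0$. Hence a ground state is determined by $x_1$, and also by $x_N$.

As in Aubry--Mather theory \cite{ald}, \emph{distinct ground states differ at every site}. Indeed, suppose that $x_i=x_i'$. Exchanging the parts after site $i$ preserves $E(x)+E(x')$, so $(x_1,\dots,x_i,x'_{i+1},\dots,x'_N)$ is a ground state. It equals $x$ because of its first entry, and $x'$ because of its last.

\begin{lem}[Reduction to ground states]\label{lem:ground}
Let $V_1,\dots,V_N\in\calT_K$ be such that $E$ has finitely many ground states in $\olom^N$. Let $\calG$ be a nonempty set of ground states whose entries all lie in a convex subset of $\olom$. Let $R$ be the rank of the matrix $(e^{2\pi\ii\,\ell\cdot x_i})$, with rows indexed by $x\in\calG$ and columns by $(i,\ell)\in\{1,\dots,N\}\times\Lambda_K$. Then the problem requires $R$ curves.
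\end{lem}

\begin{proof}
Add a constant to $V_1$ so that $\min E=-\alpha$, and take the corresponding $w$. By \eqref{eq:jensen}, $\calA_w\geq0$, and $Z_w$ consists of those piecewise affine interpolants of ground states that stay in $\olom$. This set is finite, contains the interpolants of $\calG$, and its curves are distinct at each time $t_i$. Vectors of $\calH$ have the same rank over $\R$ as over $\C$. We conclude by Lemma \ref{lem:rank}.
\end{proof}

\section{Lower bounds for Fourier measurements}\label{sec:lower}

In this section we prove the following two results for the operators \eqref{eq:fourier}. Both hold for all $\alpha,\beta>0$ and all sampling times.

\begin{thm}\label{thm:main}
Let $d\geq2$. There are $K_0$ and $C$, depending only on $\Om$, such that for all $K\geq K_0$ and $N\geq1$ the problem requires $(N-C\sqrt N)(n-1-2d)$ curves. In particular,
\[
(N-C\sqrt N)(n-1-2d)\le\pmax\le N(n-1)+1 .
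\]
\end{thm}

\begin{thm}\label{thm:cube}
Let $\Om=(0,1)^d$ with $d\geq1$, and let $K\geq1$, $N\geq2$. Then the problem requires $N(K^d-1)+1$ curves.
\end{thm}

The proofs are given in Sections \ref{subsec:main} and \ref{subsec:cube}. They rely on scalar chains with a single frequency,
\begin{equation}\label{eq:chain}
\calE(s):=\sum_{i=1}^{L-1}\frac{\kappa_i}2(s_{i+1}-s_i)^2+\sum_{i=1}^LU_i(s_i),\qquad s\in\R^L,
\end{equation}
where $\kappa_i>0$ and $U_i\in\calT:=\operatorname{span}\{1,\cos2\pi s,\sin2\pi s\}$. This is the case $d=K=1$ of \eqref{eq:E}. Note that $\calE(s+\one)=\calE(s)$.

\subsection{Domain walls}

Let $L\geq2$, and let $\mathbf e_i$ be the standard basis of $\R^L$. Define $z^L:=(0,\frac12,0,\frac12,\dots)$ and, for $1\le a<L$,
\begin{equation}\label{eq:za}
z^a:=z^L-\sum_{i>a,\ i\text{ even}}\mathbf e_i\quad(a\text{ odd}),\qquad
z^a:=z^L+\sum_{i>a,\ i\text{ odd}}\mathbf e_i\quad(a\text{ even}).
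\end{equation}
Thus $z^a$ follows the zigzag $z^L$ up to site $a$ and takes the opposite steps afterwards. All its entries lie in $[-\frac12,1]$, and $z^a_1=0$.

\begin{lem}[A chain with $L$ ground states per period]\label{lem:walls}
Let $L\geq2$, $\kappa_1,\dots,\kappa_{L-1}>0$ and $0<\eta<\frac18$. There are a smooth family of potentials $(U_1,\dots,U_L)\in\calT^L$, with parameter $h\in\R^{L-1}$, and a value $h^*$ with the following properties.
\begin{itemize}
\item[i)] For $h=h^*$ the ground states of $\calE$ are exactly the points $s^a+\nu\one$ with $1\le a\le L$ and $\nu\in\Z$. Here $|s^a-z^a|_\infty<\eta$, and the Hessian of $\calE$ at $s^a$ is positive definite.
\item[ii)] For $h$ near $h^*$ let $e_a(h)$ be the value of $\calE$ at the critical point that continues $s^a$. Then $h\mapsto(e_{a+1}(h)-e_a(h))_{1\le a<L}$ has invertible differential at $h^*$.
\end{itemize}
\end{lem}

\begin{proof}
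For $\tau\in\{\pm1\}^{L-1}$ set $\delta_i:=(-1)^{i+1}\tau_i/2$, and define $z(\tau)\in\R^L$ by $z_1=0$ and $z_{i+1}-z_i=\delta_i$. Then $z^a=z(\tau^a)$, where $\tau^a_i=1$ for $i<a$ and $\tau_i^a=-1$ for $i\geq a$. Define $\theta\in\R^L$, as an affine function of $h$, by $\theta_1=0$ and
\begin{equation}\label{eq:theta}
\sum_{i=1}^{L-1}\kappa_i\delta_i(\theta_{i+1}-\theta_i)=\frac{\tau_{L-1}-\tau_1}{4}+\sum_{i=1}^{L-1}h_i\tau_i\qquad\text{for all }\tau .
\end{equation}
Let $b_1=b_L:=1$ and $b_i:=\kappa_{i-1}\kappa_i$ for $1<i<L$. For a small $\eps>0$ we take
\[
U_i(s):=\frac{b_i}{\eps}\,W\Big(s-\frac{i-1}2-\eps\theta_i\Big),\qquad W(s):=\frac{1-\cos2\pi s}{4\pi^2}.
\]

\noindent\textit{Step 1: the local minima.} Substitute $s=z(\tau)+\eps(\theta+u)$ and write $\Delta_iv:=v_{i+1}-v_i$. Then $\calE(s)=\frac18\sum_i\kappa_i+\eps\,\calE_\tau(u,h,\eps)$, where
\[
\calE_\tau:=\sum_{i=1}^{L-1}\kappa_i\delta_i\,\Delta_i(\theta+u)+\frac\eps2\sum_{i=1}^{L-1}\kappa_i\big(\Delta_i(\theta+u)\big)^2+\sum_{i=1}^Lb_i\frac{W(\eps u_i)}{\eps^2}.
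\]
This function extends smoothly to $\eps=0$. There its $u$-dependent part is $\sum_{i=1}^L(\frac12b_iu_i^2-f_iu_i)$, with $f_i:=\kappa_i\delta_i-\kappa_{i-1}\delta_{i-1}$ and $\kappa_0\delta_0=\kappa_L\delta_L:=0$. The minimum over $u$ is nondegenerate and equals
\[
-\sum_{i=1}^L\frac{f_i^2}{2b_i}=\text{const}+\sum_{i=2}^{L-1}\delta_{i-1}\delta_i=\text{const}-\frac14\sum_{i=2}^{L-1}\tau_{i-1}\tau_i ,
\]
with a constant independent of $\tau$. By the implicit function theorem the critical point continues smoothly to small $(h,\eps)$. Denote its critical value by $e_\tau(h,\eps)$. Setting $\tau_0:=1$ and $\tau_L:=-1$, we obtain from \eqref{eq:theta}
\[
e_\tau(h,0)=\text{const}-\frac14\sum_{i=1}^{L}\tau_{i-1}\tau_i+\sum_{i=1}^{L-1}h_i\tau_i .
\]
For $h=0$ this is minimal exactly when $(\tau_0,\dots,\tau_L)$ changes sign once, that is, for $\tau=\tau^1,\dots,\tau^L$. Moreover $e_{\tau^{a+1}}(h,0)-e_{\tau^a}(h,0)=2h_a$. A second application of the implicit function theorem gives $h^*(\eps)\to0$ at which the $L$ values $e_{\tau^a}$ coincide. For small $\eps$ they are smaller than all the other $e_\tau$, and their differences have invertible differential in $h$.

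\smallskip
\noindent\textit{Step 2: there are no other ground states.} Let $s$ be a ground state for $h=h^*(\eps)$. Comparison with $z^L+\eps\theta$ gives $\calE(s)\le\frac18\sum_i\kappa_i+O(\eps)$. Hence the increments of $s$ are bounded, and $s=z+O(\sqrt\eps)$ for some $z$ with $z_i\in\frac{i-1}2+\Z$. It follows that
\[
\frac12\sum_i\kappa_i(z_{i+1}-z_i)^2\le\frac18\sum_i\kappa_i+O(\sqrt\eps).
\]
For small $\eps$ this forces $|z_{i+1}-z_i|=\frac12$ for all $i$. After an integer translation we thus have $z=z(\tau)$ for some $\tau$. On the cube $|s-z(\tau)|_\infty\le\frac18$ all the $U_i''$ are positive, so $\calE$ has positive definite Hessian there. Therefore $s$ is the critical point found in Step 1. Fixing $\eps$ small enough proves the lemma.
\end{proof}

\subsection{Ground states in general position}

We now attach further sites to this chain and use them to make the ground states generic. By a \emph{rational exponential polynomial} on $\R^k$ we mean a finite sum $\sum_\omega D_\omega e^{2\pi\ii\,\omega\cdot S}$ with $\omega\in\Q^k$ and $D_\omega\in\C$.

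\begin{lem}[General position]\label{lem:generic}
Let $L\geq2$, $N>3L+1$ and $\kappa_1,\dots,\kappa_{N-1}>0$. There are a set $I\subset\{1,\dots,N\}$ with $\#I\geq N-3L-1$, and a family of chains \eqref{eq:chain} with $N$ sites, indexed by a parameter $c$, with the following properties.
\begin{itemize}
\item[i)] For each $c$ the ground states are exactly the points $s^a(c)+\nu\one$ with $1\le a\le L$ and $\nu\in\Z$. All the entries of $s^a(c)$ lie in $(-1,2)$.
\item[ii)] Let $S_i(c):=(s_i^1(c),\dots,s_i^L(c))$. No nonzero rational exponential polynomial on $(\R^L)^I$ vanishes at $(S_i(c))_{i\in I}$ for all $c$.
\end{itemize}
\end{lem}

\begin{proof}
Let $N':=N-L$ and $\psi(s):=\sin(2\pi s+\frac\pi4)$. The function $\psi$ is positive and injective on $(-\frac18,\frac18)$. On the last $L$ sites we place the potentials of Lemma \ref{lem:walls}. On the sites $i\le N'$ we place potentials $U_i\in\calT$ with $U_i'=c_i\psi$, depending linearly on $c\in\R^{N'}$.

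\smallskip
\noindent\textit{Step 1: the ground states persist.} For $c=0$, extend the critical points of the short chain by constants to the first $N'$ sites. This gives critical points of the long chain with the same values. For $h=h^*$ we obtain in this way all its ground states, and their Hessians are positive definite. By the implicit function theorem they continue smoothly in $(c,h)$. By Lemma \ref{lem:walls} ii) there is a smooth function $h(c)$, with $h(0)=h^*$, along which the $L$ critical values remain equal. Call the corresponding critical points $s^a(c)$.

The energy is coercive modulo $\Z\one$, uniformly for small $c$. So for small $c$ every ground state lies, up to translation, in one of $L$ fixed neighbourhoods on which the energy is strictly convex. This proves i) for $c$ in a small ball. Since $z_1^a=0$ and distinct ground states differ at every site, we may also assume that for $i\le N'+1$ the entries of $S_i(c)$ are distinct points of $(-\frac18,\frac18)$. Thus the vector $\psi(S_i)$, defined entrywise, has distinct positive entries.

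\smallskip
\noindent\textit{Step 2: most of the $c_i$ can be varied without changing the past.} By \eqref{eq:EL},
\begin{equation}\label{eq:shoot}
\kappa_i(S_{i+1}-S_i)=\kappa_{i-1}(S_i-S_{i-1})+c_i\,\psi(S_i),\qquad 1\le i\le N' .
\end{equation}
Hence $S_1,\dots,S_{i+1}$ are determined by $\Theta_i(c):=(S_1(c),c_1,\dots,c_i)$. Choose a nonempty open subset $O$ of the ball on which each $\Theta_i$, $0\le i\le N'$, has constant rank $r_i$. Then $r_0\le L$, $r_{N'}=N'$ and $r_i-r_{i-1}\in\{0,1\}$. Call $i\in\{1,\dots,N'\}$ \emph{free} if $r_i=r_{i-1}+1$. At most $L$ indices are not free.

Let $i$ be free and $c^0\in O$. By the constant rank theorem, the level set of $\Theta_{i-1}$ through $c^0$ is a submanifold, and $dc_i$ does not vanish on its tangent space. So it contains a curve $c(t)$ with $c(0)=c^0$ and $c_i(t)=c_i^0+\kappa_it$ for small $|t|$. Along this curve, by \eqref{eq:shoot},
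\begin{equation}\label{eq:line}
S_1,\dots,S_i\ \text{ are constant},\qquad S_{i+1}(c(t))=S_{i+1}(c^0)+t\,\psi(S_i).
\end{equation}
Define $I:=\{i+1: 2\le i\le N',\ i-1\text{ and }i\text{ are free}\}$. Then $\#I\geq N'-1-2L=N-3L-1$.

\smallskip
\noindent\textit{Step 3: rational independence.} Let $i+1\in I$ and $q\in\Q^L\setminus\{0\}$. Along a curve \eqref{eq:line} for the free index $i-1$, the function $q\cdot\psi(S_i)$ is a nontrivial combination of sinusoids in $t$ with the distinct positive frequencies $\psi(s^a_{i-1})$. It cannot vanish on an interval. So its zero set in $O$ is closed and has empty interior. By Baire's theorem, the entries of $\psi(S_i(c))$ are linearly independent over $\Q$ for a dense set of $c\in O$.

\smallskip
\noindent\textit{Step 4: proof of ii).} We show that every nonzero rational exponential polynomial $D$ in the variables $(S_l)_{l\in I}$ is nonzero on a dense open subset of $O$. We use induction on the largest index on which $D$ depends, the case of constants being trivial. If this index is $i+1$, write
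\[
D=\sum_{\omega\in\Q^L}D_\omega\,e^{2\pi\ii\,\omega\cdot S_{i+1}},
\]
where the $D_\omega$ depend only on earlier variables. By the inductive hypothesis and Step 3, any nonempty open subset of $O$ contains a point $c^0$ at which some $D_\omega$ is nonzero and $\psi(S_i)$ has rationally independent entries. Along the curve \eqref{eq:line} through $c^0$, the function $D$ is an exponential sum in $t$. Its frequencies $\omega\cdot\psi(S_i)$ are distinct and one of its coefficients is nonzero. So $D\neq0$ at points arbitrarily close to $c^0$.
\end{proof}

\subsection{Sampling on a product of ground states}

Let $d\geq2$. A translation of $\Om$ acts on $\calH$ by an isometry, so we may assume that $\Om$ contains a closed ball $B_r$ of radius $r$ centred at the origin. Let $K\geq K_0:=\max\{6,4\sqrt d/r\}$.

We choose pairwise orthogonal primitive vectors $k_1,\dots,k_d\in\Z^d$ with $K/2<|k_j|_\infty\le K$. To do so, split the coordinates into pairs, with one triple if $d$ is odd. On each pair use $(K,1)$ and $(-1,K)$. On the triple use
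\[
(a,\,a+1,\,a'),\qquad(a+1,\,-a',\,a),\qquad(a',\,a,\,-a-1),
\]
where $a$ is the largest integer with $a':=a(a+1)\le K$. Since $a\geq2$, we have $K<(a+1)(a+2)\le2a'$.

We work in the coordinates $\xi_j:=k_j\cdot x$. Then
\begin{equation}\label{eq:coords}
|x|^2=\sum_{j=1}^d\frac{\xi_j^2}{|k_j|^2},\qquad \ell\cdot x=\sum_{j=1}^d\lambda_j(\ell)\,\xi_j,\qquad\lambda_j(\ell):=\frac{\ell\cdot k_j}{|k_j|^2}\in\Q ,
\end{equation}
and $|\lambda_j(\ell)|<2\sqrt d$ for $\ell\in\Lambda_K$. Let $\Lambda^*:=\Lambda_K\setminus\{0,\pm k_1,\dots,\pm k_d\}$, so that $\#\Lambda^*=n-1-2d$. By the choice of the $k_j$, \emph{for each $\ell\in\Lambda^*$ at least two of the numbers $\lambda_j(\ell)$ are nonzero}. Finally set
\[
M:=\Big\lfloor\frac{rK}{4\sqrt d}\Big\rfloor\geq1,\qquad Q:=4d,\qquad C_1:=\Big\lfloor\frac{16d^{3/2}}{r}\Big\rfloor+1,\qquad b:=2QC_1 .
\]
By \eqref{eq:coords} the cube $|\xi|_\infty\le M+1$ lies in $B_r$. Since $M\geq rK/(8\sqrt d)$, we also have $C_1M>2dK$. Note that $b$ depends only on $d$ and $r$.

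\begin{lem}[A configuration of full rank]\label{lem:grid}
Let $I\subset\{1,\dots,N\}$ be nonempty and $L:=(d+1)b\lceil\sqrt N\rceil$. For real numbers $s_i^{j,a}$, where $i\in I$, $1\le j\le d$ and $1\le a\le L$, consider the matrix with entries
\begin{equation}\label{eq:matrix}
\exp\Big(2\pi\ii\sum_{j=1}^d\lambda_j(\ell)\,\big(s_i^{j,a_j}+\nu_j\big)\Big).
\end{equation}
Its rows are indexed by $(a,\nu)\in\{1,\dots,L\}^d\times\{0,\dots,M-1\}^d$, and its columns by $(i,\ell)\in I\times\Lambda^*$. For some choice of the $s_i^{j,a}$, the columns are linearly independent.
\end{lem}

\begin{proof}
Let $Y_0:=\{uM+v/Q: u,v\in\Z,\ 0\le u<C_1,\ 0\le v<Q\}$ and
\[
Y:=Y_0+\{0,\dots,M-1\}=Q^{-1}\Z\cap[0,C_1M).
\]

\noindent\textit{Claim:} a complex trigonometric polynomial $T$ with frequencies in $\Lambda_K$ that vanishes for all $\xi\in Y^d$ is zero.

\smallskip
Indeed, $|k_j\cdot x|\le dK$ on $[0,1]^d$. So every $x\in\R^d$ is congruent modulo $\Z^d$ to a point with $\xi\in[0,2dK]^d$, and such a translation changes $\xi$ by an integer vector. As $C_1M>2dK$, periodicity shows that $T$ vanishes on the whole lattice $\xi\in Q^{-1}\Z^d$. Since $|\lambda_j(\ell)-\lambda_j(\ell')|<4\sqrt d\le Q$, distinct frequencies in $\Lambda_K$ define distinct characters of this lattice. These are linearly independent, which proves the claim.

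\smallskip
Let $q:=\lceil\sqrt N\rceil$, and split $\{1,\dots,L\}$ into groups $G_0,\dots,G_{(d+1)q-1}$ of size $b$. Label the elements $i\in I$ by distinct pairs $(u_i,v_i)\in\{0,\dots,q-1\}^2$, and set $G(i,j):=G_{u_i+jv_i}$. For $i\neq i'$, the groups $G(i,j)$ and $G(i',j)$ are disjoint for all but at most one $j$. As $a$ runs over $G(i,j)$, let $s_i^{j,a}$ run over the $b$ points of $Y_0\cup(Y_0+\sqrt2)$. For $a\notin G(i,j)$ set $s_i^{j,a}:=0$.

A linear relation between the columns is a family of trigonometric polynomials $T_i$, with frequencies in $\Lambda^*$, such that in the coordinates $\xi$
\[
\sum_{i\in I}T_i\big(s_i^{1,a_1}+\nu_1,\dots,s_i^{d,a_d}+\nu_d\big)=0\qquad\text{for all }(a,\nu).
\]
Fix $i$ and $\nu$, and restrict this identity to $a\in\prod_jG(i,j)$. Each term with $i'\neq i$ now depends on at most one of the indices $a_j$. It is therefore annihilated by taking a difference in two distinct indices $a_j$ and $a_{j'}$. With $\nabla_j$ denoting the difference of step $\sqrt2$ in the variable $\xi_j$, we obtain
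\[
\nabla_j\nabla_{j'}T_i=0\quad\text{on }Y^d,\qquad\text{for all }j\neq j' .
\]
By the claim this holds everywhere. The operator $\nabla_j\nabla_{j'}$ multiplies the coefficient of frequency $\ell$ by
\[
\big(e^{2\pi\ii\sqrt2\lambda_j(\ell)}-1\big)\big(e^{2\pi\ii\sqrt2\lambda_{j'}(\ell)}-1\big).
\]
For $\ell\in\Lambda^*$ we can choose $j\ne j'$ such that $\lambda_j(\ell)$ and $\lambda_{j'}(\ell)$ are nonzero rationals, and then this factor is nonzero. Hence $T_i=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

The upper bound is \eqref{eq:upper}. For the lower bound we keep the notation above and set $L:=(d+1)b\lceil\sqrt N\rceil$ and $C:=7(d+1)b$. Then $3L+1\le C\sqrt N$, so we may assume $N>3L+1$.

Take the set $I$ and the family of chains from Lemma \ref{lem:generic}, with $\kappa_i=\beta/(t_{i+1}-t_i)$. Denote their potentials by $U_i^c$ and their energies by $\calE^c$. For $d$ parameter values $c^1,\dots,c^d$ define
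\[
V_i(x):=\sum_{j=1}^d|k_j|^{-2}\,U_i^{c^j}(k_j\cdot x)\in\calT_K .
\]
By \eqref{eq:coords} the energy separates:
\[
E(x)=\sum_{j=1}^d|k_j|^{-2}\,\calE^{c^j}(k_j\cdot x_1,\dots,k_j\cdot x_N).
\]
Its ground states are therefore exactly the configurations with
\[
k_j\cdot x_i=s_i^{a_j}(c^j)+\nu_j\quad\text{for all }i,j,\qquad\text{where }a\in\{1,\dots,L\}^d,\ \nu\in\Z^d .
\]
Only finitely many of them lie in $\olom^N$. Let $\calG$ consist of those with $\nu\in\{0,\dots,M-1\}^d$. Their entries satisfy $|\xi|_\infty\le M+1$, and so lie in $B_r$. The columns $(i,\ell)\in I\times\Lambda^*$ of the matrix in Lemma \ref{lem:ground} form the matrix \eqref{eq:matrix}, evaluated at $s_i^{j,a}=s_i^a(c^j)$.

By Lemma \ref{lem:grid}, some minor $D$ of \eqref{eq:matrix} of order $\#I\cdot\#\Lambda^*$ is not identically zero. By \eqref{eq:coords} it is a rational exponential polynomial in the $s_i^{j,a}$. Expand $D$ in the variables with $j\geq2$. By Lemma \ref{lem:generic} ii) we can choose $c^1$ so that one of the coefficients is nonzero. Substituting $s_i^{1,a}=s_i^a(c^1)$ then leaves a nonzero rational exponential polynomial in the remaining variables. We choose $c^2,\dots,c^d$ successively in the same way, and obtain $D\neq0$. The rank in Lemma \ref{lem:ground} is thus at least
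\[
\#I\cdot\#\Lambda^*\geq(N-3L-1)(n-1-2d)\geq(N-C\sqrt N)(n-1-2d),
\]
which proves the theorem.\qed

\begin{rem}[Undersampled data]
The potentials above involve only the frequencies $0,\pm k_1,\dots,\pm k_d$. So the proof also applies when frame $i$ is observed on an arbitrary symmetric set $\Lambda_i\subset\Lambda_K$ containing these frequencies, as in time-dependent Cartesian undersampling. With $n_i:=\#\Lambda_i$, the problem then requires $\sum_i(n_i-1-2d)-C\sqrt N\max_in_i$ curves.
\end{rem}

\begin{rem}[Exact constraints]
The lower bounds are not caused by the quadratic fidelity term. For the vector $z$ chosen in Lemma \ref{lem:rank}, identity \eqref{eq:identity} shows that the minimizers of $J_{\alpha,\beta}$ subject to $A\rho=z$ are exactly the minimizers of $G_{z+w}$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:cube}}\label{subsec:cube}

Apply Lemma \ref{lem:walls} with $L=N$ and $h=h^*$. Writing $x=(x^1,\dots,x^d)$, set $V_i(x):=K^{-2}\sum_jU_i(Kx^j-\frac14)$. The energy separates as before. Its ground states are the configurations whose $d$ coordinates each have the form $K^{-1}(s^a+(\nu+\frac14)\one)$.

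By \eqref{eq:za} the points $z^a+\nu\one$ form a staircase. It leads from $z^N$ to $z^N+\one$ by raising one entry at a time by $1$, first at the odd sites in decreasing order and then at the even sites in increasing order, and it continues periodically. Consider its part between $z^N$ and $z^N+(K-1)\one$. Let $\calG$ be the set of ground states whose coordinates all correspond to points of this part, and let $\calG_0$ be the set obtained from $\calG$ by replacing each $s^a$ with $z^a$. The entries of the configurations in $\calG$ lie in $(0,1)^d$, because $\eta<\frac18$. Rank is lower semicontinuous and $\eta$ is arbitrary. By Lemma \ref{lem:ground}, it therefore suffices to show that the matrix associated with $\calG_0$ has rank $N(K^d-1)+1$.

For $x\in\calG_0$ the entry $x_i$ ranges over a Cartesian grid $Y_i\subset(0,1)^d$ with $K^d$ points. Every real function on $Y_i$ is the restriction of an element of $\calT_K$. So the rank equals that of the linear map sending $(F_i)_i\in\prod_i\R^{Y_i}$ to the function $x\mapsto\sum_iF_i(x_i)$ on $\calG_0$. Given two neighbouring points of $Y_i$, the staircase provides two elements of $\calG_0$ that take these values at site $i$ and agree at all the other sites. Hence the kernel consists of the constant functions $F_i$ with sum zero. It has dimension $N-1$, and the rank is $NK^d-(N-1)$.\qed

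\section{An improved upper bound in dimension one}\label{sec:upper}

For $d=1$ the lower bound of Theorem \ref{thm:cube} is about one half of \eqref{eq:upper}. We now show that, for two frames, it is the lower bound that is essentially correct.

\begin{thm}\label{thm:two}
Let $\Om=(0,1)$, $N=2$, $K\geq1$ and $\alpha,\beta>0$, and let $A_1,A_2$ be given by \eqref{eq:fourier}. Then
\[
2K-1\le\pmax\le2K+5 .
\]
\end{thm}

The proof is in Section \ref{subsec:two}. It uses the following form of Fatou's theorem that attracting fixed points attract singular values. See \cite{berg} for the general theory.

\subsection{Attracting fixed points and critical points}

\begin{lem}\label{lem:fatou}
Let $f$ and $g$ be entire functions of the form $z+T(z)$, with $T$ a real $1$-periodic trigonometric polynomial. Let $u^-<u^*<u^+$ be real fixed points of $F:=g\circ f$ such that $F'>0$ on $[u^-,u^+]$ and $F'(u^*)<1$. Then there is $\zeta\in\C\setminus\R$ such that, with $F^k$ denoting the iterates of $F$,
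\[
\text{either}\quad f'(\zeta)=0\ \text{ and }\ F^k(\zeta)\to u^*,\qquad\text{or}\quad g'(\zeta)=0\ \text{ and }\ F^k(g(\zeta))\to u^* .
\]
\end{lem}

\begin{proof}
We first show that $F$ has no finite asymptotic value, that is, no finite limit along a path tending to infinity. Suppose that $z+T(z)$ is bounded along such a path. Then $T$ is nonconstant, say of degree $l\geq1$, and $|\operatorname{Im}z|\to\infty$. By symmetry assume $\operatorname{Im}z\to+\infty$. Then $T(z)e^{2\pi\ii lz}$ tends to a nonzero constant, and hence so does $ze^{2\pi\ii lz}$. So $\log z+2\pi\ii lz$ converges, which is impossible because $\log z=o(|z|)$ in the upper half-plane. Thus $f$ and $g$ have no finite asymptotic values. Now suppose that $F\to v\in\C$ along a path tending to infinity. The cluster set of $f$ along the path is connected and lies in the countable set $g^{-1}(v)\cup\{\infty\}$, so it is a single point. This gives a finite asymptotic value of $f$ or of $g$, a contradiction.

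Let $D$ be the component containing $u^*$ of the basin of attraction of $u^*$ under $F$. It is simply connected by the maximum principle, it is symmetric about $\R$, and it omits $u^\pm$. The Riemann map of $D$ normalized at $u^*$ commutes with conjugation, so $D\cap\R$ is an interval. This interval lies in $(u^-,u^+)$, where $f'\neq0$.

The same reasoning applies to $f\circ g$ and its fixed points $f(u^-),f(u^*),f(u^+)$, because $f$ is strictly monotone on $[u^-,u^+]$. The corresponding component $\widetilde D\ni f(u^*)$ meets $\R$ inside $f((u^-,u^+))$, where $g'\neq0$. Moreover $f(D)\subset\widetilde D$.

Suppose that $F$ has no critical point in $D$. The set $D$ is a component of $F^{-1}(D)$, and $F$ has no finite asymptotic value. So the branch of $F^{-1}$ fixing $u^*$ can be continued along every path in $D$, with values in $D$. By the monodromy theorem it is a holomorphic self-map of $D$. Its derivative at $u^*$ exceeds $1$, contrary to the Schwarz lemma.

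Hence $F'(c)=0$ for some $c\in D$. If $f'(c)=0$ take $\zeta:=c$. Otherwise take $\zeta:=f(c)\in\widetilde D$, which is a zero of $g'$. In both cases $\zeta$ is not real, by the description of $D\cap\R$ and $\widetilde D\cap\R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{subsec:two}

The lower bound is a case of Theorem \ref{thm:cube}. For the upper bound, let $(\rho,m)\neq(0,0)$ minimize $G_y$, and let $w:=y-A\rho$. By Lemma \ref{lem:opt} and \eqref{eq:jensen}, its liftings are concentrated on the piecewise affine curves that correspond to the minimizers of $E$ on $[0,1]^2$. After dividing by $\kappa_1$ we may write
\[
E(u,v)=\tfrac12(u-v)^2+V_1(u)+V_2(v),\qquad V_1,V_2\in\calT_K .
\]
If $V_1$ and $V_2$ are both constant, these curves are constant. Then $m=0$, the measure $\rho_t=\mu$ does not depend on $t$, and the value of $G_y$ depends only on $A_1\mu$. By Carath\'eodory's theorem we can replace $\mu$ with a positive measure that has at most $2K+1$ atoms.

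Assume now that $V_1$ and $V_2$ are not both constant. It suffices to prove that $E$ has at most $2K+5$ minimizers on $[0,1]^2$. Set $f(u):=u+V_1'(u)$ and $g(v):=v+V_2'(v)$, so that
\[
\partial_uE=f(u)-v,\qquad\partial_vE=g(v)-u .
\]
The functions $f'$ and $g'$ are nonzero trigonometric polynomials of degree at most $K$. Together they have at most $4K$ zeros in $\C/\Z$, counted with multiplicity.

For two minimizers $(u,v)$ and $(u',v')$ we have
\[
0\le E(u,v')+E(u',v)-E(u,v)-E(u',v')=(u-u')(v-v').
\]
So any $p$ distinct minimizers can be listed as a sequence $(u_j,v_j)$ that is nondecreasing in both coordinates. Each coordinate passes through the sets $\{0\}$, $(0,1)$, $\{1\}$ in this order. Hence, for at least $p-5$ indices $j$, the points $(u_j,v_j)$ and $(u_{j+1},v_{j+1})$ lie on the same open side of the square or both lie in its interior. We assign two zeros of $f'$ or $g'$ to each such $j$, using no zero more often than its multiplicity. This gives $2(p-5)\le4K$, as required.

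\smallskip
\noindent\textit{Case 1: the two points lie on a side.} Suppose that $u_j=u_{j+1}\in\{0,1\}$, the other sides being analogous. The function $E(u_j,\cdot)$ has critical points at $v_j$ and $v_{j+1}$ with the same value. Applying Rolle's theorem twice, its second derivative $g'$ has two zeros in $(v_j,v_{j+1})$. We assign them to $j$.

\smallskip
In the remaining cases both points are interior. Then $v=f(u)$ and $u=g(v)$ at both points, so $u_j<u_{j+1}$ and $v_j<v_{j+1}$. The Hessian of $E$ is positive semidefinite at both points and has off-diagonal entries $-1$. Hence $f'>0$ and $g'>0$ there.

\smallskip
\noindent\textit{Case 2: $f'$ vanishes in $(u_j,u_{j+1})$, or $g'$ vanishes in $(v_j,v_{j+1})$.} Being positive at both endpoints, the function in question has at least two zeros in the interval, counted with multiplicity. We assign two of them to $j$.

\smallskip
\noindent\textit{Case 3: $f'>0$ on $[u_j,u_{j+1}]$ and $g'>0$ on $[v_j,v_{j+1}]$.} Near $[u_j,u_{j+1}]$ the function $e(u):=E(u,g^{-1}(u))$ is analytic, where $g^{-1}$ inverts $g$ near $[v_j,v_{j+1}]$. We have $e'=f-g^{-1}$. The function $e$ is not constant. Otherwise $g\circ f$ would be the identity on $\C$, the entire function $f$ would be injective and hence affine, and both potentials would be constant. Thus $u_j$ and $u_{j+1}$ are strict local minima of $e$, and there are points
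\[
a_1<u_j<a_2<a_3<u_{j+1}<a_4,
\]
with $a_1,a_4$ arbitrarily close to $u_j,u_{j+1}$, at which $e'$ has the signs $-,+,-,+$.

Choose a small $\eta$ such that $-\eta$ is a regular value of $e'$ on $[a_1,a_4]$. One $\eta$ can be used for all the indices $j$ in Case 3. Let $F:=g\circ(f+\eta)$. On $[a_1,a_4]$ we have $F'>0$, and $F(u)-u$ has the sign of $e'(u)+\eta$. So $F$ has fixed points $u^-\in(a_1,a_2)$ and $u^+\in(a_3,a_4)$. It also has a fixed point $u_j^*\in(a_2,a_3)$ with $e''(u_j^*)<0$, that is, with $F'(u_j^*)<1$. Lemma \ref{lem:fatou}, applied to $f+\eta$ and $g$, gives a nonreal zero $\zeta$ of $f'$ or $g'$ associated with $u_j^*$. The conjugate $\bar\zeta$ has the same property and is distinct from $\zeta$ modulo $\Z$. We assign $\zeta$ and $\bar\zeta$ to $j$.

\smallskip
It remains to check that different indices receive different zeros. The zeros of $f'$ assigned in Cases 1 and 2 are real and lie in disjoint subintervals of $(0,1)$, and the same holds for $g'$. The zeros assigned in Case 3 are not real. Since $F(z+1)=F(z)+1$, the class modulo $\Z$ of such a zero of $f'$, or of $g'$, determines the limit $u_j^*$ modulo $\Z$. The points $u_j^*$ are distinct and lie in $(0,1)$, so the zero determines $j$. This completes the proof.\qed

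\begin{rem}
Two gaps remain. For $d\geq2$ and fixed $K\ge K_0$, Theorem \ref{thm:main} places the limit points of $\pmax/N$ between $n-1-2d$ and $n-1$. The loss of $2d$ comes from the frequencies $\pm k_j$, which detect only one factor of the product of ground states, and we do not know whether it is necessary. For $\Om=(0,1)$ and $N\geq3$ we know only that $N(K-1)+1\le\pmax\le2KN+1$. The proof of Theorem \ref{thm:two} does not extend directly to this case, because \eqref{eq:EL} no longer reduces to the iteration of a function of one variable.
\end{rem}

\end{document}
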